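# Polynomial-Size Linear Sketches for ℓ_p Kronecker Product Regression and the Distance to Low Tensor Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

TensorSketch compresses a least squares problem with design $\mathcal A=A_1\otimes\cdots\otimes A_q$ and response $b$ by a linear map that is fixed before the data are seen. For the 1-norm, the published oblivious sketches that achieve error $1+\epsilon$ with size polylogarithmic in the factor height $n$ are exponential in $q$. We remove this exponential for all $1\le p\le 2$. We construct oblivious linear sketches of $b$ and of the $n\times d$ factors, of total size $\mathrm{poly}(q,R,d,\log n,1/\epsilon)$. They determine $\|\mathcal Ax-b\|_p$ up to a factor $1\pm\epsilon$, simultaneously for all coefficient tensors $x$ of tensor train rank or CP rank at most $R$. The sketch of $b$ alone determines, to the same accuracy, the $\ell_p$ distance from $b$ to the set of tensors of rank at most $R$. These are bounds on sketch size and streaming memory. Our decoder takes exponential time.

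## 1 INTRODUCTION

In Kronecker product regression, the input consists of factors $A_1,\dots,A_q\in\mathbb R^{n\times d}$ and a response $b\in\mathbb R^{n^q}$. The task is to minimize $\|\mathcal Ax-b\|_p$, where $\mathcal A=A_1\otimes\cdots\otimes A_q$. When $q$ is large, $x$ itself has too many entries to store, and one restricts it to have low rank. For example, a diagonal $x$ gives regression with the Khatri–Rao product of the factors.

Diao, Song, Sun and Woodruff (2018) treated $p=2$, including nonnegative and P-spline regression, using TensorSketch (Pagh, 2013; Avron et al., 2014). This sketch is linear and oblivious, so the response and the factors can arrive as updates in any order, or be held by different parties. Ahle et al. (2020) later gave $\ell_2$ sketches whose size is polynomial in $q$.

The main aim of Diao et al. was to handle other norms. Their $\ell_1$ algorithm gives up obliviousness: it inspects the factors and then chooses which entries of $b$ to read. The faster algorithms of Diao et al. (2019) and Musco et al. (2022) also sample after seeing the factors. So do the recent coresets of Bhattacharyya et al. (2026) for mixtures of product distributions.

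Oblivious sketches have remained much larger. Li, Woodruff and Yasuda (2021) estimate the 1-norm of a tensor from a Kronecker-structured sketch with $2^{O(q^2)}(q\log n/\epsilon)^{O(q)}$ rows, improving a doubly exponential bound of Braverman and Ostrovsky (2010). Swartworth and Woodruff (2024) obtain fast constant-distortion embeddings for $q=2,3$. One can avoid the exponential by storing the factors in full together with a dense stable sketch of $b$, but this takes space linear in $n$.

Can $\ell_p$ Kronecker product regression be sketched with size polynomial in both $q$ and $\log n$? Is this possible even when the factors are unknown, so that one asks how well *any* low-rank tensor fits $b$? For matrices in the Frobenius norm, the second question is residual error estimation (Li, Lin and Woodruff, 2024).

### 1.1 Our Contributions

We answer both questions positively for every $p\in[1,2]$. A single oblivious linear sketch of size $\mathrm{poly}(q,R,d,\log n,1/\epsilon)$ gives $(1\pm\epsilon)$-approximations to:

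1. the cost $\|\mathcal Ax-b\|_p$, for all $x$ of tensor train rank at most $R$ at once, which includes all $x$ of CP rank at most $R$;
2. the $\ell_p$ distance from $b$ to the tensors of tensor train rank at most $R$, and to those of CP rank at most $R$;
3. the optimum of mixed problems, in which some factors are given and the others are free.

The inputs are arbitrary real arrays. The error is relative to the residual, however small the residual is compared with $b$. The problem that motivated Li, Woodruff and Yasuda is the case $p=R=d=1$ with one fixed $x$ and with the marginals of $b$ as factors. Our theorem shows that general rank, free factors and uniformity over all queries together cost only a polynomial. The restriction $p\le2$ is needed in the streaming model, even to estimate $\|b\|_p$ (Bar-Yossef et al., 2004).

The idea is as follows. Let $y$ be a candidate fit, and apply a dense stable matrix $\Phi_k$ to the first $k$ modes, for every $k$. We would like to know $\Phi_qy$, but the sketched factors do not determine it. The decoder therefore *guesses* the images under $\Phi_1,\dots,\Phi_q$ of the partial products of $y$, and checks each guess against the previous one. The check involves only three groups of modes: those before $k$, mode $k$, and those after $k$. It cannot tell whether the guesses are correct. It does certify that whatever cost is attainable at level $k$, with any continuation over the later modes, is nearly attainable at level $k-1$. The correct guesses pass, and every passing sequence yields an actual tensor of nearly the claimed cost. No more than three sketching matrices are ever multiplied together, so the size is polynomial.

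Several ingredients come from earlier work:

- Guessing the sketch of an unknown matrix factor is due to Razenshteyn et al. (2016), and Ban et al. (2019) combined it with medians.
- The pattern of two-way and three-way sketches appears in streaming tensor train approximation (Kressner et al., 2023), where it is decoded by pseudoinverses with Frobenius norm guarantees.
- Section 3 adapts precision sampling (Andoni et al., 2011), turnstile leverage score sampling (Munteanu and Omlor, 2024), and the analysis of cost differences used for active and multiple-response regression (Musco et al., 2022; Woodruff and Yasuda, 2024).

The new step is the chain of locally checked guesses.

There are three limitations. The decoder uses quantifier elimination over the reals, and we only know how to run it in exponential time. For free factors it returns the optimal value and not the factors, which would not fit in the sketch. Finally, unlike TensorSketch, our sketch of a Kronecker product cannot be computed from the sketches of its factors. The two kinds of sketch are combined only in the decoder.

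### 1.2 Notation

We write $\|X\|$ for the entrywise $\ell_p$ norm of any array, and $X(i)$ for row $i$ of a matrix. Factors of unequal sizes are padded with zeros. We assume $n\ge2$ and $\epsilon<1/2$. A quantity is *polynomial* if it is at most $(qRd\log(2n)/\epsilon)^{O(1)}$.

The $\ell_p$ and $\ell_{p'}$ norms on $\mathbb R^{n^q}$ differ by a factor of at most $n^{q|1/p-1/p'|}$. We may therefore assume that $p$ is a ratio of polynomially bounded integers.

**Definition 1.1 (Model).** Put $r_0=r_q=1$, and $r_k=R$ for $0<k<q$. A model $\mathcal M$ consists of a linear map $C_k:\mathbb R^d\to\mathbb R^{r_{k-1}\times r_k}$ and a subspace $\mathcal F_k\subseteq\mathbb R^{r_{k-1}\times r_k}$ for each $k\in[q]$. A list $G_k=(G_k(i))_{i\in[n]}$ is *allowed* if $G_k(i)\in C_k(A_k(i))+\mathcal F_k$ for all $i$. We let $\mathrm{OPT}(\mathcal M)$ be the infimum of $\|b-y\|$ over all tensors
$$y(i_1,\dots,i_q)=G_1(i_1)G_2(i_2)\cdots G_q(i_q)$$
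formed from allowed lists.

**Definition 1.2 (Median cost).** For a vector $z$ of odd length, $\mathrm{med}(z)$ is the median of the numbers $|z_j|$. Fix an odd $m$. If the rows of a matrix $X$ consist of blocks of length $m$, put
$$[\![X]\!]=\Big(\sum_{\text{blocks }z}\mathrm{med}(z)^p\Big)^{1/p}.$$

The median is 1-Lipschitz for the maximum norm. Hence
$$[\![tX]\!]=|t|\,[\![X]\!],\qquad \big|[\![X]\!]-[\![X']\!]\big|\le\|X-X'\|.\tag{1}$$

## 2 BACKGROUND: UNIFORM CONVERGENCE AND STABLE SKETCHES

A set is *definable of size $D$* if it is described by a first-order formula over the ordered field of reals with an absolute constant number of quantifier blocks, at most $D$ variables, and at most $D$ distinct polynomial inequalities of degree at most $D$. A function is definable if its graph is.

Absolute values, medians, $p$-th powers and roots, infima, and majority votes, nested to constant depth, preserve definability with polynomial size. To see this, name each intermediate value by a variable and merge the quantifier blocks at equal depth.

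For definable $h$, the class $\{h(a,\cdot)\}_a$ has pseudodimension $D^{O(1)}$ (Renegar, 1992; Goldberg and Jerrum, 1995). Uniform convergence (Haussler, 1992) then gives the following.

**Lemma 2.1.** Let $h(a,x)\in[-1,1]$ be definable of size $D$. For $s\ge(2D/\eta)^{O(1)}\log(2/\delta)$ i.i.d. points $x_t$, with probability at least $1-\delta$,
$$\sup_a\Big|\frac1s\sum_th(a,x_t)-\mathbb E\,h(a,x_1)\Big|\le\eta.$$

We call a family of functions on $[N]$ definable of size $D$ if all its members have the form $c\mapsto h(a,x_c)$, for one such definable $h$ (not necessarily bounded) and fixed points $x_c$.

A *stable matrix* has an odd number of rows and i.i.d. symmetric $p$-stable entries, scaled so that their absolute value has median 1. The next lemma is standard; see Indyk (2006) and Backurs et al. (2016). Its proof, and all later proofs, are in Appendix A.

**Lemma 2.2.** Let $\Phi$ be a stable matrix with $m$ rows.

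(a) Fix a $D$-dimensional space of vectors and $\alpha\le1/2$. If $m\ge(D/\alpha)^{O(1)}\log(2/\delta)$, then with probability at least $1-\delta$, $\mathrm{med}(\Phi x)=(1\pm\alpha)\|x\|$ on that space.

(b) Fix a $D$-dimensional space of matrices with $N'$ columns. With probability at least $1-\delta$, $\|\Phi X\|\le\mathrm{poly}(m,D,\log N',1/\delta)\,\|X\|$ on that space.

## 3 SAMPLING FROM A LINEAR SKETCH

A *Pareto matrix* has i.i.d. symmetric entries $\theta$ with $\Pr[|\theta|>t]=t^{-p}$ for $t\ge1$. An unusually large row of a Pareto sketch is usually close to a multiple of a single input row.

**Lemma 3.1.** Given $N,\Gamma,D,\eta,\delta$, there are $\tau$ and $s$, both at most $\mathrm{poly}(\Gamma,D,\log N,1/\eta,\log(1/\delta))$, with the following property. Let $Z$ have $N$ rows, any number of columns, and $1\le\|Z\|^p\le\Gamma$. Let $\Psi$ be an $s\times N$ Pareto matrix. Let $\Omega$ be diagonal with
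$$\Omega_{tt}=\frac{\tau s^{-1/p}}{\|(\Psi Z)(t)\|}\quad\text{if }\|(\Psi Z)(t)\|>\tau,\qquad \Omega_{tt}=0\quad\text{otherwise.}$$
There is a random $s\times N$ matrix $P$, with at most one nonzero entry per row, such that the following hold for $\pi_c=\sum_t|P_{tc}|^p$.

(a) With probability at least $0.99$, $\|(\Omega\Psi-P)Z\|\le\eta$.

(b) Fix a definable family of size $D$ whose members satisfy $|\varphi(c)|\le\|Z(c)\|^p$. With probability at least $1-\delta$, every member satisfies $|\sum_c(\pi_c-1)\varphi(c)|\le\eta$.

We use this lemma twice. The first use lets the decoder extract a coreset. For $Z\in\mathbb R^{n\times M}$, $T\in\mathbb R^{M\times M'}$ with $m\mid M'$, and a subspace $E\subseteq\mathbb R^{M'}$, define
$$\mathrm{cost}(Z;T,E)=\inf_X[\![ZT-X]\!],\qquad \mathrm{raw}(Z;T,E)=\inf_X\|ZT-X\|,$$
where $X$ ranges over the matrices with all rows in $E$.

**Lemma 3.2 (Coreset).** There is an oblivious random matrix $S$ with $\mathrm{poly}(M,M',\log n,1/\eta)$ rows, and a rule that turns $SZ$ into a matrix $\widetilde Z$ with at most as many rows, such that the following holds. For each $Z$, with probability at least $0.95$,
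$$|\mathrm{cost}(\widetilde Z;T,E)-\mathrm{cost}(Z;T,E)|\le\eta\cdot\mathrm{raw}(Z;T,E)\quad\text{for all }T,E.$$

The second use occurs only in the analysis. The decoder never needs to find the weights in the next lemma.

**Lemma 3.3 (Many responses).** There is $s=\mathrm{poly}(m,R,\log(nN),1/\eta)$ with the following property. Fix $V\in\mathbb R^{N\times r}$ with $r\le R$, $X'\in\mathbb R^{N\times m}$ and $X\in\mathbb R^{N\times nm}$. With probability at least $0.95$ over an $s\times N$ Pareto matrix $\Psi$, some diagonal $\Omega$ satisfies:

1. $[\![\Omega\Psi X']\!]\le[\![X']\!]+\eta\|X'\|$;
2. $\|\Omega\Psi X\|\le2\|X\|$;
3. $[\![\Omega\Psi(X-VJ)]\!]\ge[\![X-VJ]\!]-\eta(\|X\|+\|VJ\|)$ for all $J\in\mathbb R^{r\times nm}$.

## 4 TENSOR PRODUCT ℓ_p REGRESSION AND LOW-RANK APPROXIMATION

### 4.1 The Sketch

Put $N_k=n^{q-k}$. Let $\Phi_0$ be the all-ones column of length $m$. For $k\ge1$, let $\Phi_k$ be an $m\times n^k$ stable matrix. Define $B_k\in\mathbb R^{N_k\times m}$ by
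$$B_k(c)=\big(\Phi_k\,b(\cdot,c)\big)^\top,\qquad c\in[n]^{q-k},$$
where $b(\cdot,c)\in\mathbb R^{n^k}$ is obtained by fixing the last $q-k$ indices. For $i\in[n]$, let $B_{k-1}^{(i)}\in\mathbb R^{N_k\times m}$ consist of the rows $(i,c)$ of $B_{k-1}$.

> **Algorithm 1: One copy of the sketch.** All random matrices are independent.
>
> 1. Draw $\Phi_1,\dots,\Phi_q$, and stable matrices $\Theta_1,\dots,\Theta_q$, where $\Theta_k$ has $N_k$ columns.
> 2. Store $B_q$ and every $\Theta_kB_k$.
> 3. For each $k\in[q]$, perform $\nu$ *trials*. In each trial:
>    - Draw an $s\times N_k$ Pareto matrix $\Psi$, and a matrix $S$ from Lemma 3.2.
>    - Let $Z\in\mathbb R^{n\times(d+sm)}$ have rows $Z(i)=(A_k(i),\ \Psi B^{(i)}_{k-1})$, with the second component flattened row by row.
>    - Store $\Psi B_k$ and $SZ$.

Up to reshaping, a trial stores $(\Phi_k\otimes\Psi)b$, $(\Phi_{k-1}\otimes S\otimes\Psi)b$ and $SA_k$. The sketch is thus linear and oblivious. Its parameters are as follows.

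- Put $\alpha=\epsilon/(100q)$.
- Choose $m$ by Lemma 2.2(a), for dimension $R+1$, accuracy $\alpha$ and failure probability $10^{-5}/(qsn)$.
- Let $K_0\ge1$ be the bound in Lemma 2.2(b), for dimension $R$, at most $n^q$ columns and failure probability $10^{-3}/q$. Put $K=2mK_0$, $\kappa=4K^2$ and $\eta=\alpha/(9\kappa)$.
- Choose $s$ by Lemma 3.3, for accuracy $\eta$ and all $N\le n^q$.
- Let $K_1\ge m$ be a valid bound in Lemma 2.2(b), for dimension $R+1$, $n$ columns and failure probability $10^{-5}/(qs)$. Choose $S$ for accuracy $\eta_1=\min(\eta,\alpha/K_1)$.
- Choose the height of $\Theta_k$ by Lemma 2.2(a), for dimension $m$, accuracy $1/2$ and failure probability $0.01/q$.
- The number $\nu$ is a polynomial, fixed in the proof of Theorem 4.3.

The requirement on $m$ involves only $\log s$, while $s$ is polynomial in $m$ and the other parameters. All the choices can therefore be met by polynomial values.

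### 4.2 The Decoder

Fix a model, a trial at step $k$, and matrices $U\in\mathbb R^{m\times r_{k-1}}$ and $U'\in\mathbb R^{m\times r_k}$. A *challenge* is a pair $(\Omega,\Lambda)$, where $\Omega\in\mathbb R^{s\times s}$ is diagonal and $\Lambda\in\mathbb R^{s\times r_k}$. It defines a linear map and a subspace:
$$T:(a,X)\mapsto\Omega X-\Lambda C_k(a)^\top U^\top,\qquad E=\{\Lambda G^\top U^\top:G\in\mathcal F_k\}.$$
The pair $(U,U')$ *passes* the trial if every challenge satisfies
$$\mathrm{cost}(\widetilde Z;T,E)\le(1+4\alpha)\,[\![\Omega\Psi B_k-\Lambda U'^\top]\!].\tag{2}$$
For the uncompressed matrix $Z$, the definitions give
$$\mathrm{cost}(Z;T,E)^p=\inf_{G\text{ allowed}}\ \sum_{i=1}^n[\![\Omega\Psi B_{k-1}^{(i)}-\Lambda G(i)^\top U^\top]\!]^p,\tag{3}$$
and the same identity holds for $\mathrm{raw}$ with $\|\cdot\|$ in place of $[\![\cdot]\!]$.

> **Algorithm 2: Deciding a model $\mathcal M$ and a threshold $\Delta>0$.**
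>
> Put $U_0=\Phi_0$. Accept if there are $U_k\in\mathbb R^{m\times r_k}$, $k\in[q]$, that satisfy the following for all $k\in[q]$.
>
> - **(D1)** $\|U_kv\|\le K\,\mathrm{med}(U_kv)$ for all $v$.
> - **(D2)** For some $Q_k\in\mathbb R^{m\times r_k}$, $\ \sum_{j=1}^m\mathrm{med}\big(\Theta_kB_k(I-Q_kU_k^\top)e_j\big)^p\le(K\Delta)^p$.
> - **(D3)** $(U_{k-1},U_k)$ passes more than half of the trials at step $k$.
> - **(D4)** $\mathrm{med}(B_q-U_q^\top)\le\Delta$.

The intended guesses are the sketched partial products. Given allowed lists, let $Y_k\in\mathbb R^{n^k\times r_k}$ have rows $G_1(i_1)\cdots G_k(i_k)$, with $Y_0=1$.

**Lemma 4.1 (Completeness).** Fix a model and allowed lists, and put $U_k=\Phi_kY_k$. With probability at least $0.99$ over $\Phi_1,\dots,\Phi_q$, for every $k$ the pair $(U_{k-1},U_k)$ passes a random trial with probability at least $0.9$.

For the converse, fix $\mathcal M$, $\Delta$ and the matrices $\Phi_k$. For $V\in\mathbb R^{N_k\times r_k}$ put
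$$H_k(U,V)=[\![B_k-VU^\top]\!].$$
Given a list $G$ at step $k$, let $G\circ V$ be the matrix whose row $(i,c)$ is $V(c)G(i)^\top$.

Call $U$ *valid at level $k$* if it satisfies (D1) and $\min_V\|B_k-VU^\top\|\le2K\Delta$. Call $(U,U')$ *sound at step $k$* if for every $V$ there is an allowed $G$ with
$$H_{k-1}(U,G\circ V)+\Delta\le(1+7\alpha)\big(H_k(U',V)+\Delta\big).\tag{4}$$

**Lemma 4.2 (Soundness).** Let $U$ and $U'$ be valid at levels $k-1$ and $k$. If $(U,U')$ is not sound at step $k$, then it passes a random trial with probability at most $0.1$.

### 4.3 Main Result

**Theorem 4.3 (Main result).** Let $p\in[1,2]$ and $\epsilon,\delta\in(0,1/2)$. There is a distribution over matrices $S_0,S_1,\dots,S_q$, with
$$\mathrm{poly}(q,R,d,\log n,1/\epsilon)\cdot\log(1/\delta)$$
rows in total, and a decoder with the following property. For all $b\in\mathbb R^{n^q}$ and $A_1,\dots,A_q\in\mathbb R^{n\times d}$, the decoder receives only $S_0b,S_1A_1,\dots,S_qA_q$. With probability at least $1-\delta$, its estimates satisfy
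$$\mathrm{Est}(\mathcal M)=(1\pm\epsilon)\,\mathrm{OPT}(\mathcal M)\quad\text{for all models }\mathcal M\text{ simultaneously.}$$

**Corollary 4.4 (Regression).** On the same event, the sketch determines $\|\mathcal Ax-b\|_p$ up to a factor $1\pm\epsilon$ for every $x$ of tensor train rank at most $R$.

Minimizing the estimate therefore solves the regression problem to within $1+O(\epsilon)$ over any known set of such $x$, with any known nonnegative penalty. The choice $R=d$ covers Khatri–Rao regression. If $A_k$ has $d_k$ columns, the choice $R=\lceil\sqrt{d_1\cdots d_q}\,\rceil$ covers every $x$. This gives the $\ell_p$ versions of the unconstrained, nonnegative and P-spline problems of Diao et al. (2018).

**Corollary 4.5 (Distance to low rank).** Take $d=1$ and all $A_k=0$. With probability at least $1-\delta$, $S_0b$ determines $\inf\{\|b-y\|_p:\operatorname{rank}y\le R\}$ up to a factor $1\pm\epsilon$, for both tensor train rank and CP rank.

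**Corollary 4.6 (Streaming).** Suppose $b$ and the factors receive additive integer updates in any order, and their entries stay at most $2^L$ in magnitude. The guarantee of Theorem 4.3 can be achieved with probability $0.9$ in one pass, keeping $\mathrm{poly}(q,R,d,\log n,1/\epsilon,L)$ bits during the pass, including the random seed.

## 5 CONCLUSION

For $1\le p\le2$, the costs of low-rank Kronecker product regression and the optimal error of low-rank tensor approximation can be read from a linear sketch whose size is polynomial in the order, the rank, the factor width, $\log n$ and $1/\epsilon$. The construction uses a chain of three-way consistency checks in place of a $q$-fold product of sketches. We have not optimized the polynomial, and its degree is large. The main open problem is whether such a sketch can be decoded in polynomial time.

## A Missing Proofs

### A.1 Proofs for Stable Sketches

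**Proof of Lemma 2.2.** Let $\theta$ be an entry of $\Phi$. Each entry of $\Phi x$ is distributed as $\|x\|\theta$. The density of $|\theta|$ is bounded below on $[1/2,3/2]$, and $\Pr[|\theta|>t]=O(t^{-p})$. Both bounds are uniform in $p\in[1,2]$.

(a) A row $\phi$ of $\Phi$, restricted to the subspace, is a point of $\mathbb R^D$. The events $|\langle\phi,x\rangle|\le t$ are definable of size $O(D)$. For $x\ne0$, their probabilities at $t=(1-\alpha)\|x\|$ and $t=(1+\alpha)\|x\|$ lie on opposite sides of $1/2$, at distance at least a constant times $\alpha$. Apply Lemma 2.1.

(b) First fix one $X$ with $\|X\|=1$. Each entry of $\Phi X$ is a column norm of $X$ times a copy of $\theta$. With probability $1-\delta/2$, all $mN'$ copies have magnitude $O(mN'/\delta)$. The $p$-th moment of $\theta$, truncated at that level, is $O(\log(2mN'/\delta))$. By Markov's inequality, $\|\Phi X\|^p=O(m\delta^{-1}\log(2mN'/\delta))$ with probability $1-\delta$.

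Apply this with $\delta/D$ to each member of an Auerbach basis of the space. Its members have norm 1, and every $X$ has coefficients of magnitude at most $\|X\|$ in it. The triangle inequality finishes the proof. ∎

### A.2 Proofs for Sampling

**Proof of Lemma 3.1.** Write $z_c=Z(c)$. In row $t$, find the first $c$ with $\|\Psi_{tc}z_c\|>\tau$, and set
$$P_{tc}=\tau s^{-1/p}\operatorname{sign}(\Psi_{tc})/\|z_c\|.$$
If there is no such $c$, the row is zero.

(a) Consider one row $(\theta_c)$ of $\Psi$, and put $w=\sum_c\theta_cz_c$. The corresponding rows of $PZ$ and $\Omega\Psi Z$ are $\tau s^{-1/p}x$ and $\tau s^{-1/p}\tilde x$, where each of $x,\tilde x$ is zero or a unit vector.

Put $\sigma=\tau^{3/4}$ and $\lambda=\Gamma\ln(N\tau^p)$. Take $\tau$ large enough that $\sigma^p\ge\Gamma$ and $8\sigma\le\tau$. Let $\xi$ be the sum of those terms $\theta_cz_c$ that have norm at most $\sigma$.

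For random signs and $p\le2$, we have $\mathbb E|\sum\pm a_c|^p\le(\sum a_c^2)^{p/2}\le\sum|a_c|^p$. Also $\mathbb E[|\theta|^p;\,|\theta|\le u]=\ln u^p$ for $u\ge1$. Applying these facts coordinatewise, and then Jensen's inequality, gives
$$\mathbb E\|\xi\|^p\le\sum_{c:\,z_c\ne0}\|z_c\|^p\ln\frac{\sigma^p}{\|z_c\|^p}\le\lambda.$$
For a sum of independent symmetric vectors of norm at most $\sigma$, the Hoffmann-Jørgensen inequality states that $\Pr[\|\xi\|>2u+\sigma]\le4\Pr[\|\xi\|>u]^2$ (Ledoux and Talagrand, 1991, Proposition 6.7). Thus $\Pr[\|\xi\|>3\sigma]\le4\lambda^2\sigma^{-2p}$.

We also exclude two other events. The probability that two terms have norm above $\sigma$ is at most $\Gamma^2\sigma^{-2p}$. The probability that some term has norm in $[\tau-3\sigma,\tau+3\sigma]$ is $O(\Gamma\tau^{-p-1/4})$.

Outside these three events there are two cases.

- No term exceeds $\tau$. Then $\|w\|\le\tau$, and $x=\tilde x=0$.
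- One term $g$ exceeds $\tau$. Then $\|g\|>\tau+3\sigma$ and $\|w-g\|\le3\sigma$, so $\|x-\tilde x\|\le6\sigma/\tau$. This case has probability at most $\Gamma\tau^{-p}$.

Since always $\|x-\tilde x\|\le2$, we obtain
$$\mathbb E\|(\Omega\Psi-P)Z\|^p=\tau^p\,\mathbb E\|x-\tilde x\|^p=O(\lambda^2\tau^{-1/4}).$$
A choice $\tau=\mathrm{poly}(\Gamma,\log N,1/\eta)$, independent of $s$, makes this at most $\eta^p/100$. Markov's inequality gives (a).

(b) Let $c_t$ be the index selected in row $t$. Then
$$\sum_c\pi_c\varphi(c)=\frac{\tau^p}{s}\sum_t\frac{\varphi(c_t)}{\|z_{c_t}\|^p},$$
where a row with no selected index contributes zero. The summands are i.i.d. and lie in $[-1,1]$. Index $c$ is selected with probability between $(1-\Gamma\tau^{-p})\|z_c\|^p\tau^{-p}$ and $\|z_c\|^p\tau^{-p}$. The mean is therefore within $\Gamma^2\tau^{-p}$ of $\sum_c\varphi(c)$, and we may assume $\Gamma^2\tau^{-p}\le\eta/2$. Choose $s$ by Lemma 2.1, with accuracy $\eta/(2\tau^p)$. ∎

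The next two proofs share two facts. First, by John's theorem, every $r$-dimensional subspace of $\mathbb R^N$ has a basis matrix $\bar Z$ with $\|x\|_2\le\|\bar Zx\|\le\sqrt r\,\|x\|_2$. The lower bound, Cauchy–Schwarz and $\|\cdot\|_2\le\|\cdot\|_p$ imply
$$\|WJ\|\le\|W\|\cdot\|\bar ZJ\|\quad\text{for all matrices }W,J.\tag{5}$$
Second, if $f(tz)=|t|f(z)$ for all real $t$, then $\sum_tf((PX)(t))^p=\sum_c\pi_cf(X(c))^p$.

**Proof of Lemma 3.2.** Let $S$ stack a stable matrix $\Theta$ and an independent Pareto matrix $\Psi$. The case $Z=0$ is trivial. By Lemma 2.2(a), with probability $0.99$ we have $\mathrm{med}(\Theta Zx)=(1\pm\frac12)\|Zx\|$ for all $x$.

Using a fixed measurable rule, choose from $\Theta Z$ a matrix $Q$ with $\operatorname{rank}(\Theta Z)$ columns such that
$$\tfrac32\|x\|_2\le\mathrm{med}(\Theta ZQx)\le5\sqrt M\,\|x\|_2\quad\text{for all }x.$$
On the event above such a $Q$ exists, by John's theorem. If none exists, output zero. The matrix $\bar Z=ZQ$ has the same column space as $Z$, and $\|x\|_2\le\|\bar Zx\|\le10\sqrt M\|x\|_2$. So (5) holds, and $1\le\|\bar Z\|^p\le100M^2$.

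Apply Lemma 3.1 to $\bar Z$, with an accuracy $\eta'$ chosen below and $\delta=0.01$. The matrix $\Omega$ is determined by $(\Psi Z)Q$. Output $\widetilde Z=\Omega\Psi Z$.

Given $T$ and $E$, let $f(z)=\inf_{e\in E}[\![z-e]\!]$. By (1), $f$ is absolutely homogeneous and 1-Lipschitz. The cost is the $\ell_p$ norm of the values of $f$ on the rows. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Replacing $T$ by $T\Pi$ changes neither cost, and
$$\|ZT\Pi\|\le\sqrt{M'}\,\mathrm{raw}(Z;T,E).$$
Write $ZT\Pi=\bar ZJ$. If this matrix is zero, both costs vanish. Otherwise, (5) and Lemma 3.1(a) show that replacing $\Omega\Psi$ by $P$ changes the cost by at most $\eta'\|\bar ZJ\|$.

By (5) again, the functions $\varphi(c)=f(\bar Z(c)J)^p/\|\bar ZJ\|^p$ are bounded by $\|\bar Z(c)\|^p$. As $E$ and $J$ vary, they form a definable family of polynomial size. Lemma 3.1(b) shows that the $p$-th powers of the sampled cost and the true cost differ by at most $\eta'\|\bar ZJ\|^p$.

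The total error is at most $(\eta'+\eta'^{1/p})\|\bar ZJ\|\le2\sqrt{\eta'}\,\|\bar ZJ\|$. Take $\eta'=\eta^2/(4M')$. ∎

**Proof of Lemma 3.3.** Let $\bar V$ be a John basis for the column space of $V$. Apply Lemma 3.1 to
$$Z=\big[\,X'/\|X'\|,\ \ X/\|X\|,\ \ \bar V\,\big],$$
with $\Gamma=R^2+2$, accuracy $\eta'=(\eta/4)^4$ and $\delta=0.01/(n+3)$. Zero blocks are omitted, and the claim is trivial if all three vanish.

By part (a) and (5), $\|(\Omega\Psi-P)W\|\le\eta'\|W\|$ for $W=X'$, for $W=X$, and for every $W=VJ$. Apply part (b) to the two functions $\mathrm{med}(X'(c))^p/\|X'\|^p$ and $\|X(c)\|^p/\|X\|^p$. Together with (1), this proves claims 1 and 2.

For claim 3, split $X$ and $J$ into blocks $X_i$ and $J_i$ of $m$ columns each. Put $\beta=\sqrt{\eta'}$, and define
$$g_i(c)=\mathrm{med}(X_i(c))^p,\qquad u_i(c)=\mathrm{med}\big(X_i(c)-V(c)J_i\big)^p-g_i(c).$$
For $a,a'\ge0$ and $1\le p\le2$, convexity gives $|a'^p-a^p|\le\beta a^p+(2/\beta)|a'-a|^p$. Let $\bar u_i(c)$ be $u_i(c)$ clipped to the interval $\pm(2/\beta)\|V(c)J_i\|^p$. Then $|u_i-\bar u_i|\le\beta g_i$.

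By (5), $\|V(c)J_i\|\le\|Z(c)\|\,\|VJ_i\|$. For each $i$, part (b) therefore applies to the family $\beta\bar u_i/(2\|VJ_i\|^p)$, indexed by the $J_i$ with $VJ_i\ne0$. This family is definable of polynomial size, because it depends on $c$ only through $(X_i(c),V(c))$. Apply part (b) also to $g/\|X\|^p$, where $g=\sum_ig_i$. For all $J$ and $i$ we get
$$\Big|\sum_c(\pi_c-1)\bar u_i(c)\Big|\le2\beta\|VJ_i\|^p,\qquad\Big|\sum_c(\pi_c-1)g(c)\Big|\le\eta'\|X\|^p.$$
The total effect of clipping is at most $\beta\sum_c(\pi_c+1)g(c)\le3\beta\|X\|^p$. Summing over $i$ gives
$$\big|[\![P(X-VJ)]\!]^p-[\![X-VJ]\!]^p\big|\le4\beta\big(\|X\|^p+\|VJ\|^p\big).$$
Take $p$-th roots, noting that $(4\beta)^{1/p}\le\eta/2$. Replacing $P$ by $\Omega\Psi$ costs at most a further $\eta'(\|X\|+\|VJ\|)$. The total failure probability is at most $0.02$. ∎

### A.3 Proofs for Regression and Low-Rank Approximation

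**Proof of Lemma 4.1.** Fix $k$ and $\Psi$. For $t\in[s]$, put $b_t=\sum_c\Psi_{tc}\,b(\cdot,c)$. Let $\mathcal X_t$ be the span of $b_t$ and the columns of $Y_k$, which has dimension at most $R+1$.

By Lemma 2.2 and a union bound, except with probability $10^{-4}/q$, the following hold for all $t$, all $x\in\mathcal X_t$ and all $i\in[n]$:
$$\begin{aligned}\mathrm{med}(\Phi_kx)&\ge(1-\alpha)\|x\|,\\ \mathrm{med}(\Phi_{k-1}x(\cdot,i))&\le(1+\alpha)\|x(\cdot,i)\|,\\ \|(\Phi_{k-1}\otimes I)x\|&\le K_1\|x\|.\end{aligned}\tag{6}$$
The statements about $\Phi_0$ hold deterministically. By Markov's inequality, with probability $1-0.01/q$ over $\Phi_1,\dots,\Phi_q$, the bounds (6) hold with probability $0.99$ over $\Psi$.

Suppose that (6) and the conclusion of Lemma 3.2 hold. Take any challenge, and put
$$x_t=\Omega_{tt}b_t-Y_k\Lambda(t)^\top\in\mathcal X_t,\qquad \rho=\Big(\sum_t\|x_t\|^p\Big)^{1/p}.$$
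Row $t$ of $\Omega\Psi B_k-\Lambda U_k^\top$ is $(\Phi_kx_t)^\top$, so the median cost of this matrix is at least $(1-\alpha)\rho$.

Since $(Y_kv)(\cdot,i)=Y_{k-1}G_k(i)v$, row $t$ of $\Omega\Psi B^{(i)}_{k-1}-\Lambda G_k(i)^\top U_{k-1}^\top$ is $(\Phi_{k-1}x_t(\cdot,i))^\top$. Using the list $G_k$ in (3) gives $\mathrm{cost}(Z;T,E)\le(1+\alpha)\rho$ and $\mathrm{raw}(Z;T,E)\le K_1\rho$. Hence
$$\mathrm{cost}(\widetilde Z;T,E)\le(1+2\alpha)\rho\le(1+4\alpha)(1-\alpha)\rho,$$
which implies (2). The pair thus passes with probability at least $0.94$. A union bound over $k$ completes the proof. ∎

**Proof of Lemma 4.2.** We first show that if $U$ is valid at a level $j$, then every $V$ satisfies
$$\|B_j-VU^\top\|\le\kappa\,\big(H_j(U,V)+\Delta\big).\tag{7}$$
Choose $V^0$ with $\|B_j-V^0U^\top\|\le2K\Delta$. By (D1) and (1),
$$\|(V-V^0)U^\top\|\le K[\![(V-V^0)U^\top]\!]\le K\big(H_j(U,V)+2K\Delta\big).$$
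The triangle inequality gives (7).

Now fix a $V$ for which no allowed $G$ satisfies (4). Put
$$h=H_k(U',V),\qquad h^*=\inf_{G\text{ allowed}}H_{k-1}(U,G\circ V).$$
Fix an allowed $G^*$ whose value is at most $h^*+\Delta$. Let $X'=B_k-VU'^\top$, and let $X$ have blocks $X_i=B_{k-1}^{(i)}-VG^*(i)^\top U^\top$. These choices do not depend on the trial. With probability at least $0.9$, Lemma 3.3 supplies a matrix $\Omega$ for $(V,X',X)$, and the conclusion of Lemma 3.2 holds. We show that the challenge $(\Omega,\ \Lambda=\Omega\Psi V)$ then violates (2).

By claim 1 of Lemma 3.3 and (7),
$$[\![\Omega\Psi B_k-\Lambda U'^\top]\!]=[\![\Omega\Psi X']\!]\le h+\alpha(h+\Delta).$$

Take any allowed $G$, with value $H\ge h^*$. Its residual is $X-VJ$, where $J_i=(G(i)-G^*(i))^\top U^\top$. By (7),
$$\|X\|\le2\kappa(h^*+\Delta),\qquad\|VJ\|\le\|X\|+\|X-VJ\|\le3\kappa(H+\Delta).$$
Since $5\kappa\eta<1$, claim 3 of Lemma 3.3 gives
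$$[\![\Omega\Psi(X-VJ)]\!]\ge H-5\kappa\eta(H+\Delta)\ge h^*-5\kappa\eta(h^*+\Delta).$$
By (3), the last expression is a lower bound on $\mathrm{cost}(Z;T,E)$. By claim 2, $\mathrm{raw}(Z;T,E)\le\|\Omega\Psi X\|\le4\kappa(h^*+\Delta)$. As $\eta_1\le\eta=\alpha/(9\kappa)$, Lemma 3.2 yields
$$\mathrm{cost}(\widetilde Z;T,E)\ge h^*-\alpha(h^*+\Delta).$$
If (2) held, adding $\Delta$ to both sides would give
$$(1-\alpha)(h^*+\Delta)\le(1+4\alpha)(1+\alpha)(h+\Delta).$$
Since $\alpha<1/11$, this implies $h^*+\Delta<(1+7\alpha)(h+\Delta)$. Some allowed $G$ would then satisfy (4), contrary to the choice of $V$. ∎

**Proof of Theorem 4.3.** We first analyze one copy of the sketch, for a fixed $\mathcal M$ and a fixed $\Delta$.

Passing a trial is a definable condition of polynomial size on $(U,U')$ and the trial data $(\Psi B_k,\widetilde Z)$. Given the matrices $\Phi_k$, the trials at each step are i.i.d. By Lemma 2.1 there is a polynomial $\nu$ such that the following holds with probability $0.99$: for all $k$ and *all* pairs $(U,U')$, the fraction of trials passed is within $0.1$ of the probability of passing.

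With probability $0.99$ we also have $\mathrm{med}(\Theta_kB_kx)=(1\pm\frac12)\|B_kx\|$ for all $k$ and $x$. Assume both events.

*Acceptance implies $\mathrm{OPT}(\mathcal M)\le(1+\epsilon/2)\Delta$.* Let $U_1,\dots,U_q$ satisfy (D1)–(D4). By (D2), $\|B_k-(B_kQ_k)U_k^\top\|\le2K\Delta$, so each $U_k$ is valid. The matrix $U_0$ is valid too, since $K\ge m$ and $B_0=bU_0^\top$. By (D3) and Lemma 4.2, every consecutive pair is sound.

Start with $V_q=1$. For $k=q,\dots,1$, choose an allowed $G_k$ that satisfies (4) for $V_k$, and set $V_{k-1}=G_k\circ V_k$. Then $V_0$ is the tensor $y$ formed from these lists, and $H_0(U_0,V_0)=\|b-y\|$. By (4) and (D4),
$$\|b-y\|+\Delta\le(1+7\alpha)^q\cdot2\Delta\le(2+\epsilon/2)\Delta.$$

*If $\mathrm{OPT}(\mathcal M)<\Delta/(1+\alpha)$, acceptance is likely.* Before the sketch is drawn, fix allowed lists with $\|b-y\|\le\Delta/(1+\alpha)$, and put $U_k=\Phi_kY_k$. By Lemma 2.2, with probability $0.99$ the following hold for all $k$ and $v$:
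$$\|U_kv\|\le K_0\|Y_kv\|\le2K_0\,\mathrm{med}(U_kv),\qquad\|(\Phi_k\otimes I)(b-y)\|\le K_0\Delta,\qquad\mathrm{med}(\Phi_q(b-y))\le\Delta.$$
The first bound gives (D1), and the third gives (D4).

The second bound says that $\|B_k-VU_k^\top\|\le K_0\Delta$ for some $V$. Choose $Q_k$ so that $Q_kU_k^\top$ is the orthogonal projection onto the column space of $U_k$. Then $\|B_k(I-Q_kU_k^\top)\|\le\sqrt m\,K_0\Delta$, which gives (D2). Except with a further probability $0.01$, Lemma 4.1 gives (D3).

Call $(\mathcal M,\Delta)$ *separated* if $\mathrm{OPT}(\mathcal M)$ lies outside $[\Delta/(1+\alpha),\,(1+\epsilon/2)\Delta]$. We have shown that one copy decides each fixed separated pair correctly with probability at least $0.9$.

*All models at once.* The *summary* of a copy consists of $B_q$, the matrices $\Theta_kB_k$, and the data $(\Psi B_k,\widetilde Z)$ of all trials. It is a real vector of polynomial length, determined by the stored sketch. A model is also described by polynomially many reals, namely the entries of each $C_k$ and a spanning set of each $\mathcal F_k$. Algorithm 2 is a definable condition of polynomial size on the model, $\Delta$ and the summary.

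Take polynomially many independent copies, times $\log(1/\delta)$. By Lemma 2.1, with probability $1-\delta$ their majority vote is correct on every separated pair. Let $\mathrm{Est}(\mathcal M)$ be the infimum of the thresholds that the majority accepts. Then
$$\frac{\mathrm{OPT}(\mathcal M)}{1+\epsilon/2}\le\mathrm{Est}(\mathcal M)\le(1+\alpha)\,\mathrm{OPT}(\mathcal M),$$
including when $\mathrm{OPT}(\mathcal M)=0$. Let $S_0$ stack all the maps applied to $b$, and let $S_k$ stack all the matrices $S$ used at step $k$. ∎

**Proof of Corollary 4.4.** A tensor $x$ of tensor train rank at most $R$ can be written as $x(j_1,\dots,j_q)=C_{1,j_1}\cdots C_{q,j_q}$, with $C_{k,j}\in\mathbb R^{r_{k-1}\times r_k}$. Take $C_k(a)=\sum_ja_jC_{k,j}$ and $\mathcal F_k=\{0\}$. The only tensor formed from allowed lists is $\mathcal Ax$.

The tensor train rank is the largest rank of an unfolding into a prefix and a suffix of the modes. It is therefore at most the CP rank, and at most $\sqrt{d_1\cdots d_q}$. This justifies the choices of $R$ stated after the corollary. ∎

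**Proof of Corollary 4.5.** For tensor train rank, let each $\mathcal F_k$ be the whole space. For CP rank, restrict $\mathcal F_k$ to the diagonal matrices when $1<k<q$. ∎

**Proof of Corollary 4.6.** We follow Indyk (2006), with $\delta=0.01$. Round each random entry to a multiple of $2^{-\ell}$, for a sufficiently large polynomial $\ell$.

The distributions of the entries were used only in Lemmas 2.2 and 3.1. Rounding an $s\times N$ matrix changes its product with any $X$ by at most $2^{-\ell}sN\|X\|$. Lemma 2.2 therefore still holds, with adjusted constants. In Lemma 3.1, define $P$ from the unrounded entries. The vector $w$ moves by at most $\sigma$, so the proof goes through with margins $4\sigma$ in place of $3\sigma$. Each rounded entry can be generated from $\mathrm{poly}(\ell)$ random bits, as a $\mathrm{poly}(\ell)$-bit number, with total variation error $2^{-\ell}$. The sum of these errors over all entries is negligible.

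Now fix the final input and all the random matrices but one. The sketch is a constant plus a sum of contributions, one from each column of the remaining matrix. The event that the decoder is correct on all models is thus decided by a read-once branching program over those columns. This program has width $2^{\mathrm{poly}}$, where the polynomial now also involves $L$, and length at most $n^q$.

Nisan's (1992) generator fools such programs with inverse polynomial error from a seed of polynomial length. Replace the polynomially many matrices one at a time, using independent seeds, so that the total error is at most $0.01$. During the pass, store the seeds and the sketch, and regenerate the columns needed for each update. ∎
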